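# ROTATING THE EQUATIONS: A SHORT PROOF OF THE HART–MOTZKIN CONVERGENCE THEOREMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The aim of this article is to prove the convergence of the composite gradient method of Hart and Motzkin [4] from first principles, in such a way that inconsistency and deficient rank need no separate attention.

The method treats $k$ real equations $f_j(x)=0$ in $n$ unknowns. Each step is $\rho$ times a weighted sum of the Newton corrections for the individual equations. The principal result, Theorem 4.1 of [4], concerns an arbitrary linear system with nonzero gradients. It determines the factors $\rho\ne0$ which give convergence from every starting point, identifies the limit and the rate, and locates the best $\rho$. Theorem 5.1 of [4] gives local convergence, for suitable factors, when the system is continuously differentiable and has a solution at which the gradients are nonzero and span $n$-space. We prove both theorems in full and keep their numbers.

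For mutually perpendicular hyperplanes the linear iteration is transparent, because each step multiplies the signed distance from each hyperplane by a constant. In general, the iteration depends only on a sum of squares of weighted residuals, and this sum is unchanged when two residuals are rotated into one another. We therefore rotate the *equations* until their gradients are perpendicular. The surplus residuals become constants. They carry all of the inconsistency and affect neither the step nor the set of minimizers.

This reduction is made in § 2. The method is recalled in § 3, the linear theorem is read from an explicit formula in § 4, and the nonlinear theorem is deduced in § 5. No cited result is used in a proof.

The linear method with one particular value of $\rho$ is due to Cimmino [2]. Hart and Motzkin rotate and then translate the *unknowns*, and follow the system through these changes in six lemmas. Among later treatments, Popa [7] relies on results of Keller and Young, and Elfving, Nikazad and Hansen [3] use the singular value decomposition. Sharma [8, Theorems 1 and 5] gives a brief spectral proof, restricted to square nonsingular systems.

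The simplest earlier proof known to us for the full linear theorem is the textbook analysis of Richardson's iteration. It needs four things:

- the solvability of the normal equations, and their equivalence to the least squares problem;
- the orthogonal splitting into range and null space, to identify the limit;
- the spectral theorem, to obtain the rate;
- the equality of the trace with the sum of the eigenvalues, to bound $\rho$.

Here one maximum argument, about as long as a proof of the spectral theorem alone, replaces all four. This is the sense in which the present proof is simpler. For a reader who takes all four for granted, the saving in lines is small.

The devices themselves are known. Lemma 2.1 is an affine form of the singular value decomposition. Orthogonalization by plane rotations is the one-sided Jacobi process of Hestenes [5], and Wilf [10] proved the spectral theorem by combining plane rotations with compactness. The weighted diagonal sum which we maximize appears in Brockett [1] and is used for the spectral theorem by Speyer [9]. The choice of the best $\rho$ and the elementary bounds on it are essentially as in [4]. The perturbation step in § 5 is the usual argument for Ostrowski's theorem on points of attraction [6, § 10.1]. What we contribute is the application of the maximum argument to the equations, constant terms included, so that it solves the least squares problem and the recursion together.

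**2. A formula for a sum of squares.** Points are row vectors, a prime denotes the transpose, and $\|x\|$ is Euclidean length. Let $\alpha_1,\dots,\alpha_k$ be vectors spanning a subspace of dimension $r$ in $n$-space, let $\mathcal A$ be the matrix with columns $\alpha_j'$, and let

$$g(x)=\sum_{j=1}^k(\alpha_j\cdot x+\beta_j)^2=\|x\mathcal A+\beta\|^2 .\tag{2.1}$$

LEMMA 2.1. *There exist orthonormal vectors $v_1,\dots,v_r$, numbers $0<\lambda_1\le\dots\le\lambda_r$, and constants $C,c_1,\dots,c_r$ such that*

$$g(x)=C+\sum_{i=1}^r\lambda_i\,d_i(x)^2,\qquad d_i(x)=v_i\cdot x+c_i .\tag{2.2}$$

*The $\lambda_i$ are the positive eigenvalues of $\mathcal A\mathcal A'$, with multiplicity, and $\sum\lambda_i=\sum\|\alpha_j\|^2$.*

*Proof.* 1. Consider all representations $g=h_1^2+\dots+h_k^2$ with $h_j(x)=p_j\cdot x+q_j$. Adding the coefficients of $x_1^2,\dots,x_n^2$, and then setting $x=0$, we find

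$$\sum\|p_j\|^2=\sum\|\alpha_j\|^2,\qquad \sum q_j^2=g(0).\tag{2.3}$$

Thus the coefficients of these representations form a bounded set, which is also closed and nonempty. Choose a representation maximizing $\sum_j j\,\|p_j\|^2$. For $i\ne j$, replacing $h_i,h_j$ by

$$h_i\cos t+h_j\sin t,\qquad h_j\cos t-h_i\sin t$$

gives another representation. The derivative of the maximized sum at $t=0$ is $2(i-j)\,p_i\cdot p_j$, and it must vanish. Hence the $p_j$ are mutually perpendicular.

2. Collect the terms $h_j^2$ with $p_j=0$ into a constant $C$. Renumber the others $1,\dots,s$ in order of increasing $\|p_i\|$, and put $\lambda_i=\|p_i\|^2$ and $d_i=h_i/\|p_i\|$. This gives (2.2) with $s$ terms, and (2.3) gives $\sum\lambda_i$. The quadratic part of $g$ is

$$x\mathcal A\mathcal A'x'=\sum_{j=1}^k(\alpha_j\cdot x)^2=\sum_{i=1}^s\lambda_i(v_i\cdot x)^2 .$$

Its zero set has dimension $n-r$ and also $n-s$, so $s=r$. Taking gradients gives $x\mathcal A\mathcal A'=\sum\lambda_i(v_i\cdot x)v_i$. Thus $\mathcal A\mathcal A'$ multiplies $v_i$ by $\lambda_i$ and annihilates every vector perpendicular to all the $v_i$, which proves the lemma.

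**3. Description of the method.** Fix positive weights $\eta_1,\dots,\eta_k$ with sum $\omega$. For functions $f_j$ with nonvanishing gradients, the composite correction at $x$, with gradients evaluated at $\xi$, is

$$\Delta(x,\xi)=-\sum_{j=1}^k\eta_j\,f_j(x)\,\frac{\nabla f_j(\xi)}{\|\nabla f_j(\xi)\|^2}.\tag{3.1}$$

Given $x^{(0)}$, factors $\rho^{(m)}\neq0$, and points $\xi^{(m)}$, the approximations are

$$x^{(m+1)}=x^{(m)}+\rho^{(m)}\Delta(x^{(m)},\xi^{(m)})\qquad(m\ge0).\tag{3.2}$$

**4. The linear case.** Consider a system, consistent or not,

$$f_j(x)\equiv a_j\cdot x+b_j=0,\qquad a_j\ne0\qquad(j=1,\dots,k),\tag{4.1}$$

whose coefficient matrix has rank $r$. In (2.1) take

$$\alpha_j=\sqrt{\eta_j}\;a_j/\|a_j\|,\qquad \beta_j=\sqrt{\eta_j}\;b_j/\|a_j\| .$$

Then $g=\sum\eta_jf_j^2/\|a_j\|^2$ and $\sum\|\alpha_j\|^2=\omega$. The correction (3.1) does not depend on $\xi$, and equals

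$$\Delta x=-\tfrac12\nabla g(x).\tag{4.2}$$

THEOREM 4.1 (Hart and Motzkin). *For the system (4.1), let $\lambda_1\le\dots\le\lambda_r$ be the positive eigenvalues of $\mathcal A\mathcal A'$. For $\rho\ne0$ put*

$$\mu_i=1-\rho\lambda_i,\qquad \sigma_\rho=\max_{i\le r}|\mu_i|,$$

*and define $x^{(m)}$ by (3.2) with all $\rho^{(m)}=\rho$. The set $\Psi$ on which $g$ attains its minimum has a unique point $\hat x$ nearest to $x^{(0)}$. The sequence $\{x^{(m)}\}$ converges for every $x^{(0)}$ if and only if $\sigma_\rho<1$, and in that case*

$$x^{(m)}\to\hat x,\qquad \|x^{(m)}-\hat x\|\le\sigma_\rho^m\,\|x^{(0)}-\hat x\|.\tag{4.3}$$

*For $\sigma_\rho<1$ it is necessary that*

$$0<\rho<2r/\omega,\tag{4.4}$$

*and sufficient that*

$$0<\rho\le2/\omega\quad(r>1),\qquad 0<\rho<2/\omega\quad(r=1).\tag{4.5}$$

*Exactly one value $\rho_0$ minimizes $\sigma_\rho$, and*

$$\rho_0=r/\omega\quad(r\le2),\qquad 2/\omega<\rho_0<2(r-1)/\omega\quad(r>2).\tag{4.6}$$

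*Proof.* 1. Write $g$ in the form (2.2). All the $d_i$ vanish at the point

$$\hat x=x^{(0)}-\sum_{i=1}^r d_i(x^{(0)})\,v_i .$$

Hence $\Psi$ is the nonempty flat $d_1=\dots=d_r=0$. Since $x^{(0)}-\hat x$ is perpendicular to this flat, $\hat x$ is its unique point nearest to $x^{(0)}$.

2. By (4.2), $\Delta x=-\sum\lambda_id_i(x)v_i$. One step therefore carries $\hat x+\sum t_iv_i$ to $\hat x+\sum\mu_it_iv_i$, so that

$$x^{(m)}=\hat x+\sum_{i=1}^r\mu_i^m\,d_i(x^{(0)})\,v_i .\tag{4.7}$$

As the $v_i$ are orthonormal, this gives (4.3) when $\sigma_\rho<1$. Conversely, start at $z+v_i$ with $z$ in $\Psi$. Then $x^{(m)}=z+\mu_i^mv_i$. Since $\rho\lambda_i\ne0$, we have $\mu_i\ne1$, and convergence requires $|\mu_i|<1$.

3. The condition $\sigma_\rho<1$ says that $0<\rho\lambda_i<2$ for all $i$, that is, $0<\rho<2/\lambda_r$. The $\lambda_i$ are positive with sum $\omega$, so $\omega/r\le\lambda_r\le\omega$, and $\lambda_r<\omega$ if $r>1$. This yields (4.4) and (4.5).

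4. At $\rho_0=2/(\lambda_1+\lambda_r)$ we have $\mu_1=-\mu_r=\sigma_{\rho_0}$. Any smaller $\rho$ increases $\mu_1$, and any larger $\rho$ increases $-\mu_r$, so $\rho_0$ is the unique minimizer. If $r\le2$, then $\lambda_1+\lambda_r=2\omega/r$. If $r>2$, then

$$\lambda_1+\lambda_r<\omega\le\lambda_1+(r-1)\lambda_r<(r-1)(\lambda_1+\lambda_r).$$

These relations give (4.6) and complete the proof.

NOTE 4.1. The starting point $z+v_i$ with $|\mu_i|=\sigma_\rho$ gives equality in the estimate (4.3) for all $m$. Thus the rate is exact for every system (4.1), which includes Corollary 4.1 of [4].

**5. The general system.** Let $f_1,\dots,f_k$ be continuously differentiable, with nonvanishing gradients, in an open neighborhood $\Omega$ of a common zero $\hat x$. Assume that the vectors $a_j=\nabla f_j(\hat x)$ span $n$-space. The tangent system

$$a_j\cdot(x-\hat x)=0\qquad(j=1,\dots,k)\tag{5.1}$$

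is of the form (4.1), with $r=n$ and $\Psi=\{\hat x\}$. Let $\sigma_\rho$ refer to this system, and let $\Delta^*x$ be its correction. Denote the ball $\|x-\hat x\|<\delta$ by $\Phi_\delta$.

THEOREM 5.1 (Hart and Motzkin). *Under these assumptions, let the factors $\rho^{(m)}$ satisfy*

$$\sigma=\sup_m\sigma_{\rho^{(m)}}<1.\tag{5.2}$$

*This forces $0<\rho^{(m)}<2n/\omega$. It holds for any constant factor $\rho$ with $0<\rho\le2/\omega$ if $n>1$, or $0<\rho<2/\omega$ if $n=1$.*

*For every $\theta$ with $\sigma<\theta<1$ there is a $\delta>0$, with $\Phi_\delta\subset\Omega$, such that for arbitrary $x^{(0)}$ and $\xi^{(m)}$ in $\Phi_\delta$ the sequence (3.2) stays in $\Phi_\delta$ and*

$$\|x^{(m)}-\hat x\|\le\theta^m\,\|x^{(0)}-\hat x\|.\tag{5.3}$$

*In particular $x^{(m)}\to\hat x$. The $f_j$ have no other common zero in $\Phi_\delta$.*

*Proof.* 1. The assertions about the factors are (4.4) and (4.5) for the system (5.1). As $x$ and $\xi$ tend to $\hat x$,

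$$f_j(x)=a_j\cdot(x-\hat x)+o(\|x-\hat x\|),\qquad \frac{\nabla f_j(\xi)}{\|\nabla f_j(\xi)\|^2}=\frac{a_j}{\|a_j\|^2}+o(1).$$

Substitution in (3.1) gives $\Delta(x,\xi)=\Delta^*x+o(\|x-\hat x\|)$. Choose $\delta$ so that $\Phi_\delta\subset\Omega$ and, for $x$ and $\xi$ in $\Phi_\delta$,

$$(2n/\omega)\,\|\Delta(x,\xi)-\Delta^*x\|\le(\theta-\sigma)\,\|x-\hat x\|.$$

2. Let $\rho$ be any of the $\rho^{(m)}$. One step of (4.3) for the tangent system gives $\|x+\rho\Delta^*x-\hat x\|\le\sigma\|x-\hat x\|$. Since $0<\rho<2n/\omega$, the triangle inequality yields

$$\|x+\rho\Delta(x,\xi)-\hat x\|\le\theta\,\|x-\hat x\|\qquad(x,\ \xi\text{ in }\Phi_\delta).\tag{5.4}$$

By induction, the $x^{(m)}$ lie in $\Phi_\delta$ and satisfy (5.3). If $x$ is a common zero in $\Phi_\delta$, then $\Delta(x,\xi)=0$, and (5.4) forces $x=\hat x$. This proves the theorem.

NOTE 5.1. The statement in [4] asks that the factors be "properly chosen," and (5.2) is the condition imposed in the proof given there. Among constant factors, the lower bound $\sigma$ for $\theta$ is least at the value $\rho_0$ of (4.6) with $r=n$. This is Corollary 5.1 of [4].
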